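\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,cite}
\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newtheorem{definition}{\it Definition}
\newcommand{\up}{\operatorname{up}}
\newcommand{\nx}{\operatorname{next}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{The Deterministic Competitive Ratio for Data Freshness and Update Cost in Depth-$D$ Cache Trees Is $\Theta((\log\log D)^2)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study an information-update system in which data travels from a source through a tree of caches and users may query any cache. Copying data over a link is instantaneous and has a fixed cost. Each reply incurs a staleness cost that is a non-decreasing function of its Age-of-Information (AoI). For one cache and Bernoulli requests, Liu, Li, Zheng, Hou, and Ji proved that a threshold policy minimizes the sum of these costs. We allow arbitrary trees and arbitrary request sequences, and determine up to constant factors how much a deterministic online policy loses against the offline optimum. We give a centralized policy that is $O((\log\log D)^2)$-competitive on every tree of depth $D$. We prove a matching lower bound for all deterministic policies, which holds even with equal link costs, linear AoI cost, and at most one request per slot. In particular, no deterministic policy has a constant ratio on all trees. For trees with $n$ nodes, the optimal deterministic ratio is $\Theta((\log\log\log n)^2)$. The upper bound in $D$ also holds when a request reads many contents and pays the largest of their staleness costs.
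\end{abstract}

\section{Introduction}
Traffic reports, prices, and news feeds seldom reach a user directly from their source. They pass through regional servers, edge servers, and local gateways, each of which keeps a copy. A server that refreshes its copy pays for the transfer. A server that does not refresh gives its users old data, where oldness is commonly measured by the \emph{Age-of-Information (AoI)}~\cite{kaul}.

Liu, Li, Zheng, Hou, and Ji~\cite{liu} formulated this tradeoff for one server as the minimization of update cost plus the staleness cost seen by requests. They found an optimal threshold policy for Bernoulli requests. They also compared it numerically with the offline optimum, including on traces that are not Bernoulli, and proposed multiple contents as a next step. This raises a general question: \emph{with no statistical model of the requests, how close can an online update policy come to the offline optimum?}

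The question becomes difficult once copies are passed along. An update then delivers only what the parent holds, which may itself be old. Fetching from a nearby ancestor is cheap, but the transfer must be repeated if later requests need newer data. Fetching from a distant ancestor pays for many links that may not have needed an update. Every link is also shared by all the users below it.

We answer the question for deterministic policies on trees. The contributions are the following.

\emph{First}, we design a centralized online policy that is $O((\log\log D)^2)$-competitive on every tree of depth $D$ (Theorem~\ref{thm:upper}). Link costs are arbitrary, and each request may have its own non-decreasing staleness function.

\emph{Second}, we show that the guarantee extends to requests that read several contents and pay the largest of their staleness costs (Corollary~\ref{cor:multi}). It does not depend on the number of contents.

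\emph{Third}, we construct trees on which every deterministic policy has ratio $\Omega((\log\log D)^2)$ (Theorem~\ref{thm:lower}). The construction uses equal link costs, the linear staleness cost of~\cite{liu}, and at most one request per slot.

\emph{Finally}, we conclude that the optimal deterministic ratio is $\Theta((\log\log D)^2)$ in terms of the depth and $\Theta((\log\log\log n)^2)$ in terms of the number of nodes (Theorem~\ref{thm:main}). These statements are asymptotic, and we have not optimized the constants.

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} gives the model. Sections~\ref{sec:blocks} and~\ref{sec:policy} develop the policy, Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

\section{Related Work}\label{sec:related}
Measuring freshness at the moments when users ask for data is known as the pull model~\cite{sang}. Besides~\cite{liu}, the tradeoff between fetching cost and age at an edge cache is studied in~\cite{abolhassani} under stochastic requests. Aging through cascaded web caches was examined in~\cite{cohen}. Freshness in lines and trees of caches has been analyzed for Poisson and renewal update processes~\cite{bastopcu,kaswan}.

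A second line of work gives worst-case guarantees for a single link. The papers~\cite{tseng,liu2} minimize AoI plus transmission cost over an adversarial ON/OFF channel. With one cache and linear staleness, our problem is online lot sizing, whose optimal deterministic ratio is $2$~\cite{axsater,heuvel}. Competitive hierarchical caching~\cite{plaxton} concerns capacity and eviction for read-only files, so staleness does not arise there.

The closest problem on trees is multi-level aggregation~\cite{bienkowski}, where requests wait until a rooted subtree is bought. Offline, it is essentially our problem with time reversed. Online, the two differ: an aggregation algorithm sees waiting requests before serving them, whereas our policy must answer at once but can reuse data fetched earlier. Known ratios for aggregation include $O(D)$ for deadlines~\cite{buchbinder}, $2D$ for general delays~\cite{ahmadian}, $O(\log n)$~\cite{azar2}, and, for deadlines, a bound linear in the caterpillar dimension~\cite{turoczy}. The best lower bound reported in~\cite{ahmadian} is $4$. We claim neither of our bounds for that problem. For the freshness problem on trees, we know of no published guarantee sublinear in $D$ and no superconstant lower bound.

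We borrow several tools. Paying for a node gradually through a counter is standard in aggregation~\cite{azar1,ahmadian}. Binary search over scales comes from the data structure of van Emde Boas~\cite{veb}. Heavy paths are due to Sleator and Tarjan~\cite{sleator} and were applied to aggregation in~\cite{turoczy}. Our lower bound uses the familiar energy-increment observation that a function of bounded variance can vary substantially at only a few scales.

\section{System Model and Problem Formulation}\label{sec:model}
The system is a rooted tree with $n$ nodes and depth at most $D$. The root is the source, and every other node $k$ is a \emph{cache} with update cost $p_k>0$. Time consists of slots $t=1,2,\dots$. The \emph{timestamp} $u_k$ is the slot in which the data at $k$ was generated, so the AoI at $k$ is $t-u_k$. The source always has timestamp $t$, and all caches start with timestamp $0$.

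An \emph{update} of $k$ copies the data of its parent and costs $p_k$. Updates are reliable and instantaneous, and any finite sequence of them may occur in a slot.

Requests arrive one at a time. A request specifies a cache $j$ and a non-decreasing function $f:[0,\infty)\to[0,\infty)$ with $f(0)=0$. After seeing it, the policy may make updates, and it then pays the \emph{staleness cost} $f(t-u_j)$. One cache with a common function $f$ gives the cost model of~\cite{liu}.

For a finite request sequence, let $C^\pi$ be the total update and staleness cost of policy $\pi$. Let $\OPT$ be the least cost achievable with advance knowledge of the sequence. An online policy knows the tree and all requests so far. It is \emph{$\kappa$-competitive} on a tree if
\begin{equation}
C^\pi\le\kappa\cdot\OPT+\kappa_0
\end{equation}
for all sequences, where $\kappa_0$ does not depend on the sequence. Our upper bounds have $\kappa_0=0$, and our lower bound allows any $\kappa_0$.

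When one path from the root is under discussion, we identify its nodes with their depths. Thus $0$ is the source, $k-1$ is the parent of $k$, and $(c,k]$ is the set of nodes below $c$ down to $k$. The \emph{first} node of such a set is the one nearest the root.

\section{Building Blocks for Algorithm Design}\label{sec:blocks}
The policy uses three mechanisms. They record how far data has traveled, update groups of caches together, and control spending.

\subsection{Origins and Resets}
Each node has an \emph{origin} $o_k\le k$, initially $o_k=k$. A cache is \emph{attached} if $o_k<k$, and $k$ \emph{covers} $c$ if $o_k\le c\le k$. Each cache also has a \emph{guard} $g_k$, a slot number that is initially $0$. All updates are made through two operations.
\begin{itemize}
\item $\textsc{Pull}(k)$: update $k$ and set $o_k\gets o_{k-1}$. If now $u_k>g_k$, call $\textsc{Reset}(k)$.
\item $\textsc{Reset}(k)$: set $o_k\gets k$. For each attached child $k'$, update $k'$ and call $\textsc{Reset}(k')$.
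\end{itemize}
The source is reset at the start of every slot. Let $v_k$ be the timestamp of $k$ at its latest reset, or $0$ if it has had none. In particular, $v_0=t$. A reset makes a cache a new starting point for later transfers. Raising guards postpones resets.

\begin{lemma}\label{lem:origin}
The following hold between operations.
\begin{enumerate}
\item[(i)] We have $u_k\le u_{k-1}$ and $o_{k-1}\le o_k$. The values $u_k$ and $v_k$ never decrease, and $o_k$ increases only when $k$ is reset.
\item[(ii)] If $k$ covers $c$, then every node of $(c,k]$ is attached and covers $c$, and $u_k\ge v_c$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:basic}. It rests on the fact that a reset travels down every chain of attached caches.

\subsection{Channels}
Let $m$ be the least positive integer with $D\le2^{2^m-1}$, so $m=\log_2\log_2D+O(1)$ for $D\ge2$. The integers $0,\dots,2^m$ are called \emph{ranks}.

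For every cache $b$ and rank $\rho$ there is a \emph{channel} $(b,\rho)$. It has a set of \emph{members} among the proper descendants of $b$, a \emph{birth slot} $\sigma$, and a \emph{base} $x$. Initially it has no members and $\sigma=x=0$. Its \emph{weight} is the sum of $p_k$ over its members. It changes as follows.
\begin{itemize}
\item \emph{Join.} A cache whose parent is $b$ or a member calls \textsc{Pull} and becomes a member, unless that call resets it.
\item \emph{Leave.} A cache that is reset leaves all channels.
\item \emph{Refresh.} The members call \textsc{Pull} in order of depth, skipping any that have left.
\item \emph{Restart.} Whenever $u_b>\sigma$, the channel is emptied, $\sigma\gets t$, and $x\gets u_b$.
\end{itemize}
Restarts divide the history of a channel into \emph{lives}.

\begin{lemma}\label{lem:channel}
Every channel $(b,\rho)$ has the following properties.
\begin{enumerate}
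\item[(i)] We have $x\le u_b\le\sigma\le t$. If a life is current at some point of slot $t_1$, then every life after the next one has base greater than $t_1$.
\item[(ii)] A reset of $b$ resets all members.
\item[(iii)] Suppose a refresh occurs when $u_b\ge y$ and $b$ covers $c$. Until $b$ is reset or the life ends, every member has timestamp at least $y$ and covers $c$.
\end{enumerate}
\end{lemma}
This is also proved in Appendix~\ref{app:basic}.

\subsection{Counters}
Each cache $k$ has a \emph{pull counter}, a \emph{guard counter}, and a \emph{join counter} for each channel above it. All start at zero. When one reaches $p_k$, it \emph{fires} and returns to zero. Firing causes $\textsc{Pull}(k)$, the assignment $g_k\gets t$, or the join, respectively.

Each channel has a \emph{refresh counter}. Whenever this counter is positive and at least the channel's weight, the channel is refreshed and the counter returns to zero. Simultaneous firings are processed in a fixed order, with a join first.

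\section{Scale-search Policy}\label{sec:policy}
It remains to decide which counters a request should feed. Rank $\rho$ stands for transfers over about $2^\rho$ levels, and the policy chooses among ranks by binary search.

For $k\ge1$, let $\up_\rho(k)$ be the largest multiple of $2^\rho$ that is smaller than $k$. Call $k$ \emph{$\rho$-done} if it covers $\up_\rho(k)$. The source is never done. Thus $0$-done means attached, and being done at one rank implies being done at all lower ranks.

Let $a_\rho(h)$ be the deepest node of $[0,h]$ that is not $\rho$-done. By Lemma~\ref{lem:origin}(ii),
\begin{equation}\label{eq:grid}
a_\rho(h)=h\quad\text{or}\quad 2^\rho\text{ divides }a_\rho(h).
\end{equation}
If $a=a_\rho(h)\ge1$, call $c=\up_\rho(a)$ the \emph{top}. The \emph{gap} is the first node of $(c,a]$ that does not cover $c$. The instruction $\textsc{Advance}(\rho,h)$ feeds the pull counter of the gap at rate $1$. It does nothing if $a=0$.

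Set $\varepsilon=1/12$. Algorithm~\ref{alg:search} assigns rates to counters on the path to $j$ without changing the state. Rates assigned to the same counter add.

\begin{algorithm}[t]
\caption{Rates for a request at cache $j$}\label{alg:search}
\begin{algorithmic}[1]
\STATE $h\gets j$, $\alpha\gets0$, $\beta\gets2^m$; $\textsc{Advance}(0,j)$
\LOOP
\STATE Feed, at rate $\varepsilon/(m+1)$, the guard counter of a cache in $[1,h]$ with smallest guard\label{ln:guard}
\STATE If $h$ covers $a_\alpha(h)$ or $\beta=\alpha+1$, \textbf{stop}\label{ln:stop}
\STATE $\rho\gets(\alpha+\beta)/2$, $a\gets a_\rho(h)$; $\textsc{Advance}(\rho,h)$\label{ln:adv}
\IF{$h$ does not cover $a$}
\STATE $\alpha\gets\rho$
\ELSE
\IF{$a<h$}
\STATE Consider channel $(a,\rho)$, with base $x$
\STATE If $u_h<x$, feed at rate $m$ the pull counter of the first $k\in(a,h]$ with $u_k<x$, and \textbf{stop}\label{ln:base}
\STATE If $(a,h]$ contains a non-member, feed at rate $\varepsilon$ the join counter of the first one, and \textbf{stop}\label{ln:join}
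\STATE Feed the refresh counter at rate $1$\label{ln:refresh}
\ENDIF
\STATE $h\gets a$, $\beta\gets\rho$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{definition}[Scale-search Policy]
On a request $(j,f)$, increase an \emph{effort} variable $z$ continuously from $0$ for as long as $z<f(t-u_j)$. Meanwhile, feed the counters at the rates per unit of effort given by Algorithm~\ref{alg:search}, recomputing the rates after firings. Then reply.
\end{definition}
Effort is internal to the policy, and the slot does not advance while it grows. Only finitely many firings occur per request, since $z\le f(t)$ and all $p_k$ are positive.

\begin{theorem}\label{thm:upper}
On every tree of depth at most $D$ and every request sequence, the scale-search policy has cost at most $1700\,m^2\cdot\OPT$.
\end{theorem}
Appendix~\ref{app:upper} contains the proof, which runs as follows. Each unit of effort costs $O(m)$, so it suffices to bound the total effort $Z$ by $O(m)\OPT$. For each version delivered by the offline policy, the guards fix a frontier from which that version must still travel. We show that at almost half of the effort or more, either the offline policy also pays for staleness or some counter is making progress for which it pays. A cache needs such progress at only $m$ ranks per version. The remaining effort is paid for by the slowly fed guard and join counters and totals at most $Z/2$.

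Several contents can be modeled by attaching the cache tree of each content to a common source. Sums of staleness costs are then just separate requests. Maxima are covered as well.

\begin{corollary}\label{cor:multi}
Suppose a request specifies a set $J$ of caches with staleness functions $f_j$ and costs $\max_{j\in J}f_j(t-u_j)$. Then there is a deterministic $1700\,m^2$-competitive policy.
\end{corollary}
\begin{proof}
Increase $z$ while it is below this maximum, and run Algorithm~\ref{alg:search} for a cache $j$ that currently attains it. The proof of Theorem~\ref{thm:upper} uses the requests only in Step~1. There it needs that the reply costs at most the final $z$, and that $z$ is below the request's offline cost whenever $j$ is at least as fresh as its offline copy. Both facts remain true.
\end{proof}

\begin{corollary}\label{cor:size}
Every tree with $n$ nodes admits a deterministic $O((\log\log\log n)^2)$-competitive policy.
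\end{corollary}
The proof, in Appendix~\ref{app:size}, reduces the depth to $O(\log n)$ at the price of a factor $4$.

\section{Matching Lower Bound}\label{sec:lower}
The lower bound comes from a game about repeated transfers along one path.

\begin{definition}[Interval Game]
Fix integers $H\ge2$ and $R\ge1$. For integers $i,r\ge0$, an interval $[iH^r,(i+1)H^r]\subseteq[0,H^R]$ is a \emph{cell of order $r$}. An adversary names cells one at a time. After each move, the player may buy any cells and must own a single cell containing the named one. Let $X$ be the union of the named cells, $|X|$ its length, and $B$ the sum of the lengths of the owned cells.
\end{definition}

\begin{lemma}\label{lem:game}
Let $q\ge1$ be an integer, $H=11q^2$, $R=2448^{7q}$, and $\lambda=q^2/5440$. In finitely many moves, the adversary can force
\[
B\ge\lambda|X|+H^R/68.
\]
\end{lemma}
The proof is given in Appendix~\ref{app:game}. It is an induction on two quantities: the price that the player must pay per newly named unit, and the fraction not yet named. The adversary first plays for a price lower by $\Theta(q)$. If this names little, the reduction hardly matters. Otherwise the unnamed fraction falls by $\Theta(1/q)$ at only a constant loss, which repetition at higher orders recovers. After $O(q)$ steps the price is $\Theta(q^2)$.

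\begin{theorem}\label{thm:lower}
With $q,H,R$ as above, let $D=H^R$. There is a tree of depth $D$, with $2^{O(D^2)}$ nodes and equal update costs, on which no deterministic online policy is $\kappa$-competitive for $\kappa<q^2/27200$. This holds with $f(\Delta)=\Delta$ for all requests and at most one request per slot.
\end{theorem}
We prove this in Appendix~\ref{app:lower}. The tree is so wide that an economical policy often leaves a whole path with old data. On that path, a burst of requests at depth $j$ forces a transfer from depth $i$ or above, which corresponds to naming $[i,j]$. The offline policy uses each link of $X$ only once.

\begin{theorem}\label{thm:main}
The best deterministic competitive ratio, in the worst case over trees of depth at most $D$, is $\Theta((\log\log D)^2)$ as $D\to\infty$. Over trees with at most $n$ nodes, it is $\Theta((\log\log\log n)^2)$ as $n\to\infty$.
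\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} and Corollary~\ref{cor:size} give the upper bounds. The tree of Theorem~\ref{thm:lower} has depth $D_q$ and size $n_q$ with $\log\log D_q=O(q)$ and $\log\log\log n_q=O(q)$. Choose the largest $q$ with $D_q\le D$, or with $n_q\le n$, respectively.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
We determined the order of the optimal deterministic competitive ratio for update cost plus staleness cost in cache trees. The loss from not knowing future requests is unbounded, but it grows only as $(\log\log D)^2$. Our lower bound does not apply to randomized policies against an oblivious adversary, and their optimal ratio remains open. Networks with cycles and links with delays are also not covered by our results.

\appendix

\subsection{Proofs of Lemmas~\ref{lem:origin} and~\ref{lem:channel}}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:origin}]
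Part (i) holds initially. An update raises $u_k$ to $u_{k-1}$, and a pull lowers $o_k$ to $o_{k-1}$. After a reset of $k$, both $k$ and its children are unattached. Each operation therefore preserves (i).

For (ii), every $i\in(c,k]$ has $o_i\le o_k\le c<i$. The inequality $u_k\ge v_c$ is clear for $c=k$. For $c<k$, it is inherited from the parent when $k$ pulls. It remains true because $v_c$ changes only at a reset of $c$, which also resets $k$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:channel}]
The inequalities in (i) follow from the restart rule. The next life is born in slot $t_1$ or later, and every later base exceeds that birth slot.

Members are attached, and the parent of a member is $b$ or a member. This remains true after a reset, because all members below a reset member are reset too. Part (ii) follows.

For (iii), the refresh passes the timestamp and origin of $b$ to every remaining member. Later members inherit both properties from their parents. By Lemma~\ref{lem:origin}(i), neither property is lost without a reset.
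\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Concatenate the efforts of all requests, and let $Z$ be their total. A \emph{moment} is a point of this effort axis at which no counter fires.

\textbf{Step 1): Costs.}
Fix an optimal offline policy, with total staleness cost $Q$. Let $S_k$ be the set of positive timestamps that it ever delivers to cache $k$. Define
\[
U=\sum_kp_k|S_k|,\qquad w_k=\max\{s\in S_k\cup\{0\}:s\le t\}.
\]
Then $U+Q\le\OPT$, and the offline timestamp of $k$ is at most $w_k$. If cache $i$ is an ancestor of $k$, then $S_k\subseteq S_i$ and $w_k\le w_i$. Call $k$ \emph{behind} if $u_k<w_k$.

Pull, join, and refresh counters are fed at total rate at most $(m+1)+m+\varepsilon+m\le5m$. They pay for all calls of \textsc{Pull}. Every other update occurs in a reset and detaches a cache that was attached by its own earlier pull. So updates cost at most $10mZ$. Each reply costs at most its effort, and hence
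\begin{equation}\label{eq:cost}
C^\pi\le11mZ.
\end{equation}
When the requested cache $j$ is not behind, we have $z<f(t-u_j)\le f(t-w_j)$. Such moments therefore have total length at most $Q$. We now bound the other moments.

\textbf{Step 2): Frontiers.}
Let $1\le s\le t$. A cache $k$ is \emph{$s$-locked} if all guards on $[1,k]$ are at least $s$. Once true, this remains true. Every later reset of $k$ gives
\begin{equation}\label{eq:locked}
v_k\ge s.
\end{equation}
Indeed, the chain of resets begins at the source or at a cache $i\in[1,k]$ with $u_i>g_i\ge s$, and it carries that node's timestamp to $k$.

Let $\phi_s(k)$ be the deepest node $i\in[0,k]$ with $v_i\ge s$. Call $k$ \emph{$s$-anchored} if it is $s$-locked, $\phi_s(k)<k$, and all nodes of $(\phi_s(k),k]$ are attached. A reset anywhere in $[\phi_s(k),k]$ then resets $k$. So $k$ stays $s$-anchored, with the same $\phi_s(k)$, until it is reset. By~\eqref{eq:locked}, it is never $s$-anchored again.

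Call $k$ \emph{anchored} if it is $s$-anchored for some $s\in S_k$. Its \emph{frontier} $F(k)$ is the minimum of $\phi_s(k)$ over these $s$. The definitions give, for anchored $k$,
\begin{equation}\label{eq:inherit}
F(k)<i\le k\ \Longrightarrow\ i\text{ is anchored, }F(i)\le F(k).
\end{equation}
A \emph{phase} of $k$ is a maximal stretch of the execution in which $k$ is anchored and $F(k)$ is constant. A reset of $k$ ends its phase. Each phase begins when $k$ becomes $s$-anchored for a new $s\in S_k$. Thus $k$ has at most $|S_k|$ phases.

For anchored $k$, let $r(k)$ be the least rank $r$ with $\up_r(k)\le F(k)$. Each rank $\rho$ with $0<\rho<2^m$ is the midpoint of exactly one possible search interval $(\alpha,\beta)$. Call $\rho$ \emph{regular for $k$} if $\alpha<r(k)\le\beta$. Let $\nx_\rho(i)$ be the least multiple of $2^\rho$ greater than $i$. Call channel $(b,\rho)$ \emph{regular for $k$} if $\rho$ is regular and $b$ is the ancestor $\nx_\rho(F(k))$. In one phase, at most $m$ ranks and $m$ channels are regular for $k$.

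\textbf{Step 3): The search.}
A \emph{pass} is one execution of the loop, and its \emph{state} is the triple $(\alpha,\beta,h)$ at its start. A pass that reaches line~\ref{ln:adv} is \emph{refining} if $h$ covers $a$, and \emph{coarsening} otherwise. It is \emph{productive} if it has a gap, the gap is anchored, and its rank is regular for the gap. We use three facts.
\begin{enumerate}
\item[(a)] If $\beta<2^m$, then $h$ is the node $a$ of the latest refining pass. That pass has rank $\beta$ and top $\up_\beta(h)$, and $h$ does not cover this top.
\item[(b)] Every refining pass has $a>\up_\beta(h)$. For $\beta<2^m$ this follows from (a). For $\beta=2^m$, a node $h$ covering the source would have stopped the search at line~\ref{ln:stop}. Hence the tops of successive refining passes are non-decreasing in depth.
\item[(c)] If $\alpha>0$, then $a_\alpha(h)$ is the node $a$ of the coarsening pass of rank $\alpha$. Indeed, later passes replace $h$ only by $a_\rho(h)\ge a_\alpha(h)$ with $\rho>\alpha$. By~\eqref{eq:grid}, this node is a multiple of $2^\alpha$.
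\end{enumerate}

\begin{lemma}\label{lem:search}
Suppose no pass is productive. Consider a pass with $a>\up_\beta(h)$, top $c$, and gap $e$. Then $c\le F(k)$ for every anchored $k\in[e,j]$.
\end{lemma}
\begin{proof}
Use induction over the passes, and suppose $c>F(k)$. By~\eqref{eq:inherit}, $e$ is anchored and $F(e)<c=\up_\rho(e)$. Thus $r(e)>\rho>\alpha$. We show that $r(e)\le\beta$, which would make the pass productive.

This is clear if $\beta=2^m$. Otherwise let $c'=\up_\beta(h)$. Since $a>c'$, we have $c\ge c'$. So $e$ lies in $(c',h]$ and does not cover $c'$. By (a), $e$ is at or below the gap of the pass of rank $\beta$. By (b) and the induction hypothesis, $\up_\beta(e)=c'\le F(e)$, as required.
\end{proof}

Suppose again that no pass is productive, and consider any state $(\alpha,\beta,h)$. The last argument shows that
\begin{equation}\label{eq:beta}
r(k)\le\beta
\end{equation}
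for each anchored $k\in(\up_\beta(h),h]$ that does not cover $\up_\beta(h)$.

\textbf{Step 4): Classifying moments.}
We claim that every moment at which $j$ is behind has at least one of the following types.
\begin{enumerate}
\item[T1.] Line~\ref{ln:guard} feeds a cache $k$ with $g_k<s\le t$ for some $s\in S_k$.
\item[T2.] $\textsc{Advance}(0,j)$ feeds an unattached cache $k$ that is $s$-locked and has $v_k<s$, for some $s\in S_k$.
\item[T3.] Some pass is productive.
\item[T4.] Line~\ref{ln:base} feeds an anchored cache $k$ for a channel that is regular for $k$.
\item[T5.] Line~\ref{ln:join} feeds an anchored cache $k$ for a channel that is regular for $k$ and has base $x<w_k$.
\item[T6.] Line~\ref{ln:refresh} feeds a channel $(b,\rho)$ that has a member $k$ with $u_k<w_b\le u_b$.
\item[T7.] Line~\ref{ln:refresh} feeds a channel $(b,\rho)$ such that $b$ is $w_b$-anchored and covers $d=\nx_\alpha(\phi_{w_b}(b))$, while some member does not cover $d$. Here $\alpha$ is the left end of the search interval with midpoint $\rho$.
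\end{enumerate}

Take the last pass whose node $h$ is behind. Let $(\alpha,\beta,h)$ be its state, and let $s=w_h$. If $h$ is not $s$-locked, the moment has type T1.

Suppose $h$ is $s$-locked but not $s$-anchored. Since $v_h\le u_h<s$, the set $(\phi_s(h),h]$ contains an unattached node. All nodes of $(h,j]$ are attached, because each value of $h$ in the search covers the next. So $a_0(j)\in(\phi_s(h),h]$, and the moment has type T2.

We may now assume that $h$ is $s$-anchored and that no pass is productive. Since $s$ is the newest available element of $S_h$, we have $F:=F(h)=\phi_s(h)$. By Lemma~\ref{lem:origin}(ii), $h$ does not cover $F$. No later pass has the same $h$, so only two cases remain.

\emph{Case 1: the pass is refining and $a<h$.}
Since $h$ covers $a$, we have $a>F$. Every $k\in(a,h]$ is therefore anchored, and Lemma~\ref{lem:search} gives
\[
\up_\rho(a)\le F(k)\le F<a.
\]
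By~\eqref{eq:grid}, $a=\nx_\rho(F(k))$. Also $\up_\alpha(k)\ge a>F(k)$, so $r(k)>\alpha$. The node $a$ does not cover $\up_\rho(a)\ge\up_\beta(h)$, so $k$ does not cover $\up_\beta(h)$. Now~\eqref{eq:beta} shows that channel $(a,\rho)$ is regular for $k$.

If line~\ref{ln:base} applies, the type is T4. If line~\ref{ln:join} applies, then $x\le u_h<w_h\le w_k$, and the type is T5. Otherwise $h$ is a member and the next pass starts from $a$, which is not behind. Then $u_h<w_h\le w_a\le u_a$, and the type is T6.

\emph{Case 2: the pass stops at line~\ref{ln:stop}.}
Let $A=a_\alpha(h)$. We first show that $h$ covers $A$. If not, then $\beta=\alpha+1$ and $A<h$. So $h$ covers $h'=\up_\alpha(h)$, which gives $h'>A$ and $h'>F$. In particular $2^\alpha\le h'<D$, so $\beta<2^m$. By (a), $\up_\beta(h)\ne h'$, and hence $\up_\beta(h)=\up_\alpha(h')$. The node $h'$ covers this node because $h'>A$. The gap $e$ of the pass of rank $\beta$ thus lies in $(h',h]$. It is anchored and has $\up_\alpha(e)=h'>F(e)$. Together with~\eqref{eq:beta}, this gives $r(e)=\beta$. That pass is then productive, a contradiction.

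So $h$ covers $A$, and $A>F$. All nodes of $(F,h]$ are attached, so $\alpha>0$. The preceding pass was not coarsening, by (c), and it did not stop. It was therefore a refining pass of rank $\beta$, with the same $\alpha$, from a node $h^+>h$ that does not cover $A$. It fed the refresh counter of $(h,\beta)$, and $h^+$ is a member of this channel.

For type T7 it remains to show that $A=\nx_\alpha(F)$. By (a) and (b), $h$ lies below the top of every earlier refining pass and does not cover it. So $h$ is at or below all their gaps. By Lemma~\ref{lem:search}, all their tops are at most $F<A$. Hence the coarsening pass of rank $\alpha$ also meets the hypothesis of that lemma, which yields $\up_\alpha(A)\le F<A$. Since $2^\alpha$ divides $A$ by (c), the claim follows.

\textbf{Step 5): Bounding each type.}
Let $Z_i$ be the total length of the moments of type T$i$. We repeatedly use that a counter of $k$ receives at most $p_k$ before its next firing.

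\emph{T1.} Fix $k$ and $s\in S_k$. After the next firing, $g_k\ge s$ forever. Thus $Z_1\le(m+1)U/\varepsilon$.

\emph{T2.} Fix $k$ and $s\in S_k$. After the next firing, $k$ is attached until it is reset, and then~\eqref{eq:locked} holds. Thus $Z_2\le U$.

\emph{T3.} Fix a phase of the gap $e$ and a regular rank $\rho$. The parent of $e$ covers $\up_\rho(e)$. It continues to do so during the phase, since its reset would reset $e$. After the next firing, $e$ is $\rho$-done for the rest of the phase. Thus $Z_3\le mU$.

\emph{T4.} Cut the phases of $k$ at the firings of its guard counter. Guard counters receive at most $\varepsilon Z$ in all, so the sum of $p_k$ over all resulting pieces is at most $U+\varepsilon Z$.

Fix a piece and a regular channel, and let $t_1$ be the slot of their first T4 moment. Then $g_k\le t_1$ throughout the piece. In one life these moments feed $k$ at most $p_k$, because its parent has timestamp at least $x$. In every life after the next one, $x>t_1$ by Lemma~\ref{lem:channel}(i). Once such a life has a T4 moment at $k$, the next firing resets $k$ and ends the piece. The total input is therefore at most $3p_k$. There are at most $m$ channels and the rate is $m$, so $Z_4\le3(U+\varepsilon Z)$.

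\emph{T5.} Cut the phases of $k$ at the changes of $w_k$, obtaining at most $2|S_k|$ pieces. Fix a piece and a regular channel. If their first T5 moment is in slot $t_1$, then all of them have $x<w_k\le t_1$. By Lemma~\ref{lem:channel}(i), they lie in at most two lives. In each life they feed at most $p_k$, since a member leaves only at its own reset or at a restart. Thus $Z_5\le4mU/\varepsilon$.

\emph{T6 and T7.} Cut the history of a channel into \emph{periods} at its refreshes. In a period, the moments of one type have total length at most the channel's weight at the last of them. Charge $p_k$ to each cache $k$ that is then a member.

Consider one uninterrupted membership of $k$ in $(b,\rho)$. During it the life does not end, and $b$ is not reset, by Lemma~\ref{lem:channel}(ii). We show that it is charged at most three times.

Suppose it contains T6 moments in two periods, in slots $t_1\le t_2$. At both moments $w_b\le u_b\le\sigma\le t_1$, so $w_b$ has the same value at both. After the intervening refresh, all members have timestamp at least $w_b$, by Lemma~\ref{lem:channel}(iii). This contradicts the second moment.

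Suppose it contains T7 moments in three periods. Let $t_i$, $s_i$, $\phi_i$, and $d_i$ be the slot and the values of $w_b$, $\phi_{w_b}(b)$, and $d$ at the $i$-th moment. Lemma~\ref{lem:channel}(iii) gives $d_1>d_2>d_3$. Since $\phi_{s_1}(b)$ has not changed, $s_2\ne s_1$, and so $s_2>t_1\ge\sigma$. Since $d_3<d_2$ is a multiple of $2^\alpha$, we have $d_3\le\phi_2$. At the third moment $b$ therefore covers $\phi_2$, and
\[
u_b\ge v_{\phi_2}\ge s_2>\sigma.
\]
This contradicts Lemma~\ref{lem:channel}(i).

Each membership of $k$ consumed $p_k$ from a join counter, and these counters receive at most $\varepsilon Z$ in all. Thus $Z_6+Z_7\le3\varepsilon Z$.

Adding the bounds with $\varepsilon=1/12$ gives
\[
Z\le Q+(61m+16)U+Z/2.
\]
Hence $Z\le154\,m\cdot\OPT$, and~\eqref{eq:cost} proves the theorem.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:size}}\label{app:size}
\begin{proof}
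Partition the caches into paths by joining each non-leaf cache to a child with a largest subtree. A path from the root meets at most $1+\log_2n$ of these heavy paths. For $k$ on a heavy path $P$, let $\ell(k)$ be the total update cost of $P$ down to $k$. Call $\lceil\log_2\ell(k)\rceil$ the \emph{class} of $k$.

Build an auxiliary tree with one cache $(P,i)$, of cost $2^i$, for each class $i$ occurring on $P$. Its parent is the node representing the parent of the first cache of $P$. This tree has depth at most $1+\log_2n$. Map each request to its representative and run the scale-search policy there.

Implement an update of $(P,i)$ by updating, in order of depth, all caches of $P$ with class at most $i$. This costs at most $2^i$. By induction, every real cache is at least as fresh as its representative.

It remains to compare the optima. For each $s$, deliver version $s$ at the start of slot $s$ to the representatives of all $k$ with $s\in S_k$. These form a rooted subtree, and no staleness cost increases. On each $P$, such caches $k$ form a prefix. If it is nonempty and has cost $\ell$, its representatives cost at most $2\cdot2^{\lceil\log_2\ell\rceil}\le4\ell$. So the auxiliary optimum is at most $4\OPT$, and Theorem~\ref{thm:upper} finishes the proof.
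\end{proof}

\subsection{Proof of Lemma~\ref{lem:game}}\label{app:game}
\begin{proof}
Put $\eta=1/q$, $\gamma=\lambda/q$, $\delta=1/68$, and $K=816$. Then
\begin{equation}\label{eq:const}
5\eta\gamma=\frac{\delta}{16},\qquad\frac{K\lambda}{H}\le\delta,\qquad\frac1H\le\eta.
\end{equation}
A cell is \emph{buried} if the player owns a strictly larger cell containing it. For a cell $I$, let $B(I,\ell)$ be the total length of the owned cells that lie in $I$ and have order greater than $\ell$.

An \emph{$\ell$-profile} on $I$ is a real function that is constant on each cell $J\subseteq I$ of order $\ell$, with value at most $|X\cap J|/|J|$. It remains a profile as $X$ grows. Averaging it over cells of a higher order gives a profile of that order, with the same mean and no larger variance. Means and variances refer to a uniform point of the cell in question.

For integers $\mu\ge0$, $0\le\nu\le q$, and $d\ge1$, define the following statement.

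$\mathsf S(\mu,\nu,d)$: \emph{In any position of the game, let $I$ have order $\ell+d$ and an $\ell$-profile with mean at least $1-\mu\eta$ and standard deviation at most $4\eta$. By naming finitely many cells in $I$, the adversary can ensure that $I$ is buried or}
\begin{equation}\label{eq:goal}
B(I,\ell)\ge\nu\gamma G+\delta|I|,
\end{equation}
\emph{where $G$ is the resulting increase in $|X|$.}

The weaker statement $\mathsf W(\mu,\nu,d)$ assumes standard deviation at most $\eta$ and has $\delta/4$ in place of $\delta$. By averaging the profile, each statement remains true when $d$ increases.

We run these strategies on subcells one at a time. Buried subcells are skipped, and a run is \emph{abandoned} as soon as its cell is buried. The other runs are \emph{completed}. Burying a cell buries its $H-1$ siblings. So in one sweep over proper subcells of $I$ of a fixed order, abandoned runs add at most $|I|/H$ to $|X|$. Below we assume that $I$ itself is never buried, since otherwise we are done.

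\textbf{Step 1): $\mathsf S(\mu,\nu,1)$ holds if $\mu=0$ or $\nu=0$.}
Name $I$. The player must own $I$, so $B(I,\ell)\ge|I|$. If $\mu=0$, then $I$ was already contained in $X$ and $G=0$. In both cases~\eqref{eq:goal} holds.

\textbf{Step 2): $\mathsf W(\mu+1,\nu,d)$ implies $\mathsf S(\mu,\nu,Kd)$.}
Let $\psi$ be the given profile. For $0\le i\le K$, let $\psi_i$ be its average over cells of order $\ell_i=\ell+id$. For $i\ge1$, call a cell of order $\ell_i$ \emph{good} if, on that cell, $\psi_{i-1}$ has mean at least $1-(\mu+1)\eta$ and standard deviation at most $\eta$.

By the one-sided Chebyshev inequality, the condition on the mean holds on a fraction at least $\eta^2/(\eta^2+16\eta^2)=1/17$ of $I$. Let $\theta_i$ be the fraction on which the other condition fails. The differences $\psi_{i-1}-\psi_i$ are orthogonal, so Markov's inequality gives
\[
\sum_{i=1}^K\theta_i\le\eta^{-2}\sum_{i=1}^K\mathbb E(\psi_{i-1}-\psi_i)^2\le16.
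\]

For $i=1,\dots,K$, sweep the good cells of order $\ell_i$ with the strategy for $\mathsf W(\mu+1,\nu,d)$. A completed run counts only owned cells inside its own cell with orders in $(\ell_{i-1},\ell_i]$. Thus nothing is counted twice.

If after sweep $i$ the buried cells of order $\ell_i$ fill at least $1/34$ of $I$, stop. The owned cells in $I$ of order above $\ell_i$ then contribute a further $|I|/34=2\delta|I|$.

If this never happens, the completed runs of sweep $i$ fill a fraction at least $1/34-\theta_i$ of $I$. Over all sweeps, their cells have total length at least $(K/34-16)|I|=8|I|$. Their terms with coefficient $\delta/4$ again contribute $2\delta|I|$.

In either case,
\[
B(I,\ell)\ge\nu\gamma\bigl(G-K|I|/H\bigr)+2\delta|I|.
\]
Since $\nu\gamma\le\lambda$, this gives~\eqref{eq:goal} by~\eqref{eq:const}.

\textbf{Step 3): For $\mu\ge2$ and $\nu\ge1$, the statements $\mathsf S(\mu+4,\nu-1,d)$ and $\mathsf S(\mu-2,\nu,d)$ imply $\mathsf W(\mu,\nu,2d+1)$.}
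Now call a cell of order $\ell+d$ good if the given profile $\psi$ has mean at least $1-(\mu+4)\eta$ and standard deviation at most $4\eta$ on it. By the inequalities of Chebyshev and Markov, each condition fails on at most $1/16$ of $I$.

For each cell $A\subseteq I$ of order $\ell+d+1$, run the strategy for $\mathsf S(\mu+4,\nu-1,d)$ on its good children. Stop when none remains, or when a run ends with $|X\cap A|$ having grown by at least $4\eta|A|$ in total. In the latter case call $A$ \emph{raised}.

The total growth $G_1$ is at most $(4\eta+1/H)|I|\le5\eta|I|$. Let $Y$ be the total length of the cells with completed runs. By~\eqref{eq:const}, the owned cells in $I$ with orders in $(\ell,\ell+d]$ have total length at least
\begin{align}
&(\nu-1)\gamma\bigl(G_1-|I|/H\bigr)+\delta Y\notag\\
&\qquad\ge\nu\gamma G_1+\delta Y-\delta|I|/8.\label{eq:first}
\end{align}

Suppose the raised cells fill at most half of $I$. Every good child of an unraised cell has had a completed run or is buried. These children fill at least $3/8$ of $I$. The buried ones are covered by owned cells of order above $\ell+d$, which~\eqref{eq:first} does not count. Hence $B(I,\ell)\ge\nu\gamma G_1+\delta|I|/4$, and we stop.

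Otherwise, average $\psi$ over the cells $A$ and add $4\eta$ on the raised ones. The result is an $(\ell+d+1)$-profile. Its mean is at least $1-(\mu-2)\eta$, and its standard deviation is at most $\eta+2\eta$. Run the strategy for $\mathsf S(\mu-2,\nu,d)$ on $I$. It counts only orders above $\ell+d+1$. Adding its guarantee to~\eqref{eq:first} gives $B(I,\ell)\ge\nu\gamma G+7\delta|I|/8$.

\textbf{Step 4): Induction.}
For $\mu,\nu\ge1$, Steps 2 and 3 show that $\mathsf S(\mu+5,\nu-1,d)$ and $\mathsf S(\mu-1,\nu,d)$ imply $\mathsf S(\mu,\nu,3Kd)$. Both hypotheses have a value of $\mu+6\nu$ smaller by one. With Step 1, induction gives $\mathsf S(\mu,\nu,(3K)^{\mu+6\nu})$.

Apply this with $\mu=\nu=q$, the cell $[0,H^R]$, and the zero profile. This cell cannot be buried, and $q\gamma=\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
With $\lambda$ as in Lemma~\ref{lem:game}, set
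\begin{gather*}
\Gamma=2D^2,\qquad N=\lceil\lambda\rceil\Gamma2^D,\qquad M=2N,\\
L=2DM^D,\qquad p=L^2.
\end{gather*}
Take the complete $N$-ary tree of depth $D$ with all update costs equal to $p$. It has $2^{O(D^2)}$ nodes. Fix a deterministic policy $\pi$.

Round $\tau=0,\dots,T-1$ consists of slots $\tau L,\dots,(\tau+1)L-1$, where slot $0$ stands for the initial state. The first $T_0=\Gamma M^D$ rounds have no requests. At the start of a later round, call a cache at depth $k$ \emph{young} if its AoI under $\pi$ is less than $\Gamma M^{k-1}L$. The round is \emph{blocked} if every root-to-leaf path contains a young cache, and \emph{active} otherwise. Blocked rounds have no requests.

\textbf{Step 1): Blocked rounds.}
In a blocked round, the fractions of young caches at the $D$ depths sum to at least $1$, by a union bound for a random path. A young cache at depth $k$ was updated in the preceding $\Gamma M^{k-1}$ rounds. Over all rounds, one update at that depth therefore contributes at most $\Gamma M^{k-1}/N^k\le1/\lambda$ to these fractions. If $T_b$ rounds are blocked, then
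\begin{equation}\label{eq:blocked}
C^\pi\ge\lambda pT_b.
\end{equation}

\textbf{Step 2): Active rounds.}
Choose a root-to-leaf path with no young cache and play the adversary of Lemma~\ref{lem:game} on it. When a cell $[i,j]$ is named for the first time, issue $M^{D-i}$ requests at depth $j$ in consecutive slots. There are at most $2D$ cells, so all requests fit in the round.

We derive a player from the behavior of $\pi$. At the start of the round, give each node of the path its depth as a \emph{tag}. An update copies the parent's tag, and the source keeps tag $0$. After each burst, the player buys as follows.
\begin{itemize}
\item If tag $i'$ has traveled at least $2^e$ levels, for an integer $e\ge0$, buy the maximal cells contained in $[i',i'+2^{e+1}]$.
\item If all requests for $[i,j]$ were answered with tags greater than $i$, buy $[0,D]$.
\end{itemize}
This is a legal player. Unless the second rule applies, some tag $i'\le i$ has reached $j$. The first rule, with $2^e\le j-i'<2^{e+1}$, then supplies a cell containing $[i,j]$.

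A tag that travels $\ell$ levels takes at least $\ell$ updates and causes purchases of length at most $4\ell$. Data with a tag greater than $i$ has AoI at least $\Gamma M^iL$. So the second rule applies only after a staleness cost of at least $\Gamma M^DL=Dp$. Hence $\pi$ pays at least $pB/4$ in the round. Let $X_\tau$ be the final union of named cells in active round $\tau$. Since $D/68\ge2\lambda$, Lemma~\ref{lem:game} gives
\begin{equation}\label{eq:active}
C^\pi\ge\frac{\lambda p}{4}\sum_{\tau\text{ active}}(|X_\tau|+2).
\end{equation}

\textbf{Step 3): An offline policy.}
At the start of each round $\tau\ge1$, update in order of depth all caches whose depth $k$ satisfies $M^k\mid\tau$. In total this costs at most $pT\sum_{k\ge1}(N/M)^k\le pT$. It keeps the AoI at depth $k$ below $M^kL$.

At the start of an active round, next update in order of depth each node $k$ of the chosen path with $[k-1,k]\subseteq X_\tau$. This costs $p|X_\tau|$. For each named cell $[i,j]$, node $j$ now has data at least as fresh as that of node $i$. Its AoI stays below $M^iL$ during the round, including when $i=0$. Each burst thus costs at most $M^DL$, and all bursts of the round cost at most $p$. Therefore
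\[
\OPT\le pT_0+pT_b+p\sum_{\tau\text{ active}}(|X_\tau|+2)\le pT_0+\frac5\lambda C^\pi,
\]
by~\eqref{eq:blocked} and~\eqref{eq:active}. The same two inequalities show that $C^\pi\to\infty$ as $T\to\infty$. So $\pi$ is not $\kappa$-competitive for any $\kappa<\lambda/5=q^2/27200$.
\end{proof}

\end{document}
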